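# Short Proofs for Query-Reward Tradeoffs in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit stochastic bandits in which a reward is revealed only when the agent queries it. We give a short proof of the regret and querying guarantees of Merlis, Efroni and Mannor for their algorithm BuFALU. One chain of inequalities replaces their five-case analysis, treats unique and multiple optimal arms together, and gives slightly stronger bounds. We also derive their asymptotic lower bounds from one application of Jensen's inequality. Two clauses of the lower bound are false as printed because of a misplaced limit inferior. We give a counterexample and prove the corrected statements.

## 1 Introduction

In a stochastic multi-armed bandit (MAB), an agent plays one arm per round and competes with the arm of highest mean. Usually it sees the reward of every play. Merlis, Efroni and Mannor (2021), henceforth MEM, let the agent decide which rewards to see, and ask how many observations are needed for low regret.

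**Example 1 (Auditing translations).** A service routes each document to one of several translation engines. It learns the quality of a translation only by hiring a reviewer. If one engine is best, reviews can soon become rare. If two are tied, no number of reviews will separate them.

We simplify the proofs of the two theorems in which MEM make this distinction precise (see Table 1).

*Lower bounds.* In Section 4, all parts of the asymptotic lower bound follow from one lemma, which we prove from scratch. Two clauses need a correction, so we prove them in corrected form only.

*Upper bounds.* Section 5 contains our main result: a short proof of MEM's guarantee for BuFALU, at full strength and for the unchanged algorithm. The only outside result it uses is Hoeffding's inequality. The same proof covers their extension to general confidence intervals.

**Table 1.** Comparison of the proofs. Our theorem numbers match those of MEM.

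| Result | Proof in MEM | Proof here | Statement here |
|---|---|---|---|
| Theorem 1 (lower bounds) | An imported inequality and four separate computations | One lemma, then a choice of alternative instance | Two limits corrected |
| Theorems 2 and 3 (upper bounds) | A lemma with nested cases, then five arguments by contradiction | Inequalities (5) and (6), then a count | Implies the original, with better constants |

**Related Work.** Comparing a leader with a challenger goes back to LUCB (Kalyanakrishnan et al., 2012). Huang et al. (2017) choose this pair exactly as BuFALU does, and analyze it through the midpoint of the two best means, assuming a unique optimal arm.

The closest precursor of our upper-bound argument is the analysis of UGapE (Gabillon et al., 2012). For a different leader, it compares the endpoints of the two intervals and bounds the gap of the sampled arm by twice its interval width, arguing by cases. Related inequalities that involve the gaps of both arms appear in Xu et al. (2018) and Réda et al. (2021). The split into queried and unqueried rounds, and the first two claims of our Lemma 2, are due to MEM. The counting step is the usual one for UCB (Auer et al., 2002). Our contribution is inequality (6) and the direct derivation of the whole lemma from (5).

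The lower bound uses the change of measure of Lai and Robbins (1985) and Burnetas and Katehakis (1996), with MEM's alternative instances. Working with the fraction of plays follows Garivier et al. (2019). Our Jensen step is the elementary direction of the variational formula of Donsker and Varadhan (1983).

## 2 Setting

An instance $\nu$ consists of $K\ge2$ reward distributions $\nu_a$ from a class $\mathcal D$, with means $\mu_a$. Write $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The set of optimal arms is $\mathcal A_*=\{a:\Delta_a=0\}$. The largest gap is $\Delta_{\max}$, and the smallest positive gap is $\Delta_{\min}$.

Let $\gamma$ be the difference between the two largest means, *counted with multiplicity*. Thus $\gamma=\Delta_{\min}$ if the optimal arm is unique, and $\gamma=0$ otherwise.

In round $t$, the agent uses its past observations and internal randomness to choose an arm $a_t$ and a bit $q_t$. A fresh reward $R_t\sim\nu_{a_t}$ is then drawn, and it is revealed only if $q_t=1$. After $t$ rounds, arm $a$ has been played $n_t(a)$ times and queried $n^q_t(a)$ times, and its revealed rewards have average $\hat\mu_t(a)$. The quantities of interest are

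$$\mathrm{Reg}(T)=\mathbb E\Big[\sum_{t=1}^T\Delta_{a_t}\Big],\qquad B^q(T)=\sum_{a=1}^K n^q_T(a).$$

## 3 Complications in Existing Proofs

**Cases in the upper bound.** MEM fix an arm with a narrow confidence interval and show that it cannot be queried. Their argument branches on whether this arm is optimal, whether it is the leader or the challenger, and whether the optimal arm is unique. We instead compare the means with one number, the challenger's upper confidence bound. This makes all three distinctions unnecessary.

**Repetition in the lower bound.** MEM start from an inequality of Garivier et al. (2019), as adapted to queries by Efroni et al. (2021). For each kind of alternative instance, they then estimate a binary relative entropy and take a limit. We take the limit once, for an arbitrary set of arms that are suboptimal in the alternative. Neither binary relative entropy nor data processing is needed.

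## 4 Lower Bounds

For a distribution $\rho$, let $\mathcal K^+(\rho,\mu)$ be the infimum of $\mathrm{KL}(\rho,\rho')$ over all $\rho'\in\mathcal D$ with mean strictly above $\mu$. Define $\mathcal K^-(\rho,\mu)$ likewise, with mean strictly below $\mu$. We use $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

**Definition 1.** A strategy is *consistent* if $\mathbb E_\nu[n_T(a)]=o(T^\alpha)$ for every instance $\nu$ from $\mathcal D$, every arm $a$ that is suboptimal in $\nu$, and every $\alpha\in(0,1]$.

**Theorem 1.** *Fix a consistent strategy and an instance $\nu$, and let $x_T(a)=\mathbb E_\nu[n^q_T(a)]/\ln T$.*

1. *Every suboptimal arm $a$ satisfies $\liminf_T x_T(a)\ge1/\mathcal K^+(\nu_a,\mu^*)$.*

2. *If $\mathcal A_*=\{a^*\}$, then $\liminf_T x_T(a^*)\ge1/\mathcal K^-(\nu_{a^*},\mu^*-\gamma)$. Also, for all $a\ne a^*$ and $\mu\in[\mu^*-\gamma,\mu^*]$,*
$$\liminf_{T\to\infty}\big(x_T(a)+x_T(a^*)\big)\ge\frac1{\max\{\mathcal K^+(\nu_a,\mu),\,\mathcal K^-(\nu_{a^*},\mu)\}}.\tag{1}$$

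3. *Let $|\mathcal A_*|\ge2$. If (a) $\mathcal K^-(\nu_a,\mu^*)=0$ for all optimal arms, or (b) $\mathcal K^+(\nu_a,\mu^*)=0$ for two optimal arms, then*
$$\max_{a\in\mathcal A_*}x_T(a)\to\infty.\tag{2}$$
*Furthermore, $x_T(a)\to\infty$ for every optimal arm $a$ with $\mathcal K^+(\nu_a,\mu^*)=\mathcal K^-(\nu_a,\mu^*)=0$.*

Appendix A.1 contains the proof. MEM print (1) with a sum of two limits inferior, and (2) with one fixed optimal arm. Their computations establish the forms above. The printed forms can fail because a strategy may move its queries between arms over very long epochs, as Appendix A.2 shows.

The last sentence of the theorem recovers their fixed-arm conclusion in the usual models, and for every optimal arm. It applies, for example, to unit-variance Gaussians and to Bernoulli arms with $0<\mu^*<1$.

## 5 Upper Bounds

For rewards in $[0,1]$, define

$$UCB_t(a)=\hat\mu_{t-1}(a)+\sqrt{\frac{3\ln t}{2n^q_{t-1}(a)}},\qquad LCB_t(a)=\hat\mu_{t-1}(a)-\sqrt{\frac{3\ln t}{2n^q_{t-1}(a)}},$$

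and let $CI_t(a)=UCB_t(a)-LCB_t(a)$. The algorithm receives a sequence of tolerances $\epsilon(t)\ge0$.

> **Algorithm 1 (BuFALU, due to MEM).** In each round $t\le K$, play and query arm $t$. In each round $t>K$, choose, with arbitrary tie-breaking,
> $$l_t\in\arg\max_a LCB_t(a),\qquad u_t\in\arg\max_{a\ne l_t}UCB_t(a),\qquad c_t\in\arg\max_{a\in\{l_t,u_t\}}CI_t(a).$$
> Play and query $c_t$ if
> $$UCB_t(u_t)>LCB_t(l_t)\quad\text{and}\quad UCB_t(c_t)-LCB_t(l_t)>\epsilon(t).\tag{3}$$
> Otherwise, play $l_t$ without a query.

We call $l_t$ the leader and $u_t$ the challenger. The bounds use MEM's quantities

$$L_\epsilon(T,d)=\#\{t\le T:\epsilon(t)\ge d\},\qquad \bar N(T,d)=\max_{t\le T}\frac{6\ln t}{\max\{d,\epsilon(t)\}^2},$$

where $0/0=0$. We will show that, while all intervals contain their means, a queried arm $a$ has an interval of width at least

$$\theta_a=\max\Big\{\Delta_a-\gamma,\ \frac{\Delta_a}2,\ \frac\gamma2\Big\}.\tag{4}$$

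**Theorem 2.** *Let the rewards lie in $[0,1]$. For every $T\ge1$ and every nonnegative sequence $\epsilon(t)$, Algorithm 1 satisfies the following.*

1. *On every run, $n^q_T(a)\le\bar N(T,0)+1$ for all arms $a$.*

2. *For any numbers $d_a\in[0,\theta_a]$,*
$$\mathrm{Reg}(T)\le\sum_{a\notin\mathcal A_*}\Delta_a\big(\bar N(T,d_a)+L_\epsilon(T,\Delta_a)\big)+(K+2)\Delta_{\max},$$
$$\mathbb E[B^q(T)]\le\sum_{a=1}^K\bar N(T,d_a)+K+2.$$

Appendix B contains the proof.

### 5.1 Discussion and Comparisons

Part 1 is the first part of MEM's Theorem 2. Since $K+2\le3K$, their other two parts follow by substitution:

- With multiple optimal arms, $\gamma=0$. Take $d_a=\Delta_a$ for every arm.
- With a unique optimal arm $a^*$, $\gamma=\Delta_{\min}$. Take $d_a=\Delta_a/2$ for $a\ne a^*$, and $d_{a^*}=\Delta_{\min}/2$.

The choice $d_a=\theta_a$ gives more. With a unique optimal arm and $\epsilon\equiv0$, MEM's logarithmic term for a suboptimal arm is $24\ln T/\Delta_a^2$. This is four times their term for multiple optimal arms, and they raise the question of whether this factor must affect every arm. For $\Delta_a\ge2\Delta_{\min}$, Theorem 2 gives $6\ln T/(\Delta_a-\Delta_{\min})^2$. The factor therefore tends to one as $\Delta_a/\Delta_{\min}$ grows, with no change to the algorithm.

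## 6 Summary and Future Work

The guarantees for BuFALU reduce to a deterministic statement about one round, in which the number of optimal arms enters only through $\gamma$. The asymptotic lower bounds reduce to one change of measure. We did not revisit MEM's finite-time lower bounds for scarce querying. Our upper bound still carries the factor of four for arms with $\Delta_a\le2\Delta_{\min}$, and we leave the best constants for those arms open.

## Appendix A: Lower Bounds

For a set of arms $S$, let $p_T(S)=\sum_{a\in S}\mathbb E_\nu[n_T(a)]/T$.

**Lemma 1.** *Let the strategy be consistent, and let $\nu'$ be an instance from $\mathcal D$ with $k_a=\mathrm{KL}(\nu_a,\nu'_a)<\infty$ for all $a$. If every arm of $S$ is suboptimal in $\nu'$, then*

$$\sum_a k_a\,x_T(a)\ge p_T(S)-o(1).$$

*Proof.* Put

$$\Lambda=\sum_{t\le T:\,q_t=1}\ln\frac{d\nu_{a_t}}{d\nu'_{a_t}}(R_t),\qquad N=\sum_{a\in S}n_T(a).$$

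The strategy is the same in both instances, and only queried rewards enter the observed history. Hence the law of that history under $\nu$ has density $e^\Lambda$ with respect to its law under $\nu'$. Since $(a_t,q_t)$ is chosen before $R_t$ is drawn, $\mathbb E_\nu[\Lambda]=\sum_ak_a\mathbb E_\nu[n^q_T(a)]$.

Convexity of $z\mapsto T^z$ on $[0,1]$ gives $T^{N/T}\le1+N$. By Jensen's inequality and a change of measure,

$$p_T(S)\ln T-\mathbb E_\nu[\Lambda]\ \le\ \ln\mathbb E_\nu\big[e^{-\Lambda}T^{N/T}\big]\ \le\ \ln\big(1+\mathbb E_{\nu'}[N]\big).$$

The right side is $o(\ln T)$ by consistency on $\nu'$. Divide by $\ln T$. ∎

### A.1 Proof of Theorem 1

To *raise* or *lower* an arm means to replace its distribution by one from $\mathcal D$ with a higher or lower mean, at finite divergence.

**Parts 1 and 2.** A bound with an infinite denominator is trivial. Otherwise, for the three bounds in order, modify $\nu$ as follows:

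- raise $a$ above $\mu^*$;
- lower $a^*$ below $\mu^*-\gamma$;
- raise $a$ above $\mu$ and lower $a^*$ below $\mu$.

Each modification makes all of $\mathcal A_*$ suboptimal, and $p_T(\mathcal A_*)\to1$ by consistency on $\nu$. If $J$ is the set of modified arms, Lemma 1 gives

$$\Big(\max_{j\in J}k_j\Big)\sum_{j\in J}x_T(j)\ge1-o(1).$$

Let $T\to\infty$, and then let each $k_j$ approach its infimum.

**Part 3.** Fix $\eta>0$. Any $b\in\mathcal A_*$ can be made suboptimal by modifying one optimal arm at divergence at most $\eta$. Under (a), lower $b$. Under (b), raise an optimal arm other than $b$. Lemma 1 gives

$$\eta\max_{a\in\mathcal A_*}x_T(a)\ge p_T(\{b\})-o(1).$$

Summing over $b\in\mathcal A_*$ yields $K\eta\max_{a\in\mathcal A_*}x_T(a)\ge1-o(1)$. Since $\eta$ is arbitrary, (2) follows.

For the last claim, apply Lemma 1 twice at divergence at most $\eta$. First lower $a$ and take $S=\{a\}$. Then raise $a$ and let $S$ contain all other arms. The two inequalities add up to $2\eta\,x_T(a)\ge1-o(1)$. ∎

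### A.2 A Counterexample to the Printed Limits

This example only justifies the correction; no proof depends on it.

**Example 2.** Let $K=2$, and let $\mathcal D$ consist of all Bernoulli distributions. Fix $v\in\{0,1\}^2$. Set $T_0=0$ and $T_k=2^{T_{k-1}^2}$, so that $T_{k-1}/\ln T_k\to0$. In epoch $k$, meaning $T_{k-1}<t\le T_k$, let $b_t=1$ if $k$ is odd and $b_t=2$ if $k$ is even.

As long as every revealed reward of each arm $a$ equals $v_a$, act as follows:

- If $n^q_{t-1}(b_t)<\ln^2t$, play and query $b_t$.
- Otherwise, do not query. Play $b_t$ if $v_{b_t}=1$, and the other arm if $v_{b_t}=0$.

After the first disagreement with $v$, start UCB1 afresh and query in every round.

*The strategy is consistent.* UCB1 has regret $O(\ln T)$ on every instance with rewards in $[0,1]$ (Auer et al., 2002, Theorem 1). Before the switch, at most $2(\ln^2T+1)$ rounds are queried. If $\mu_{b_t}=v_{b_t}$, an unqueried round $t$ plays an optimal arm. If $\mu_{b_t}\ne v_{b_t}$, round $t$ is unqueried only if the first $\lceil\ln^2t\rceil$ samples of $b_t$ all equal $v_{b_t}$. This has probability $(1-|\mu_{b_t}-v_{b_t}|)^{\lceil\ln^2t\rceil}$, which is summable over such $t$.

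*The printed statements fail.* On the instance with means $v$, the switch never occurs. The arm that is not queried in epoch $k$ has at most $T_{k-1}$ queries at time $T_k$. Hence $\liminf_Tx_T(1)=\liminf_Tx_T(2)=0$.

For $v=(1,0)$ and $\mu=1/2$, the printed form of (1) would read $0+0\ge1/\ln2$. For $v=(1,1)$ condition (a) holds, and for $v=(0,0)$ condition (b) holds. In neither case does a fixed arm satisfy $x_T(a)\to\infty$.

## Appendix B: Upper Bounds

The argument uses only the following properties of the intervals. They are those of MEM's Definition 3, with the width conditions written in contrapositive form.

**Definition 2.** Let each interval $[LCB_t(a),UCB_t(a)]$ be determined by the past, and be either nonempty and bounded or the whole line. The intervals are *regular* if there are events $G_t$, a number $C$, and deterministic functions $N^{as},N^g_a$ with values in $[0,\infty]$ such that, for $K<t\le T$:

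1. On $G_t$, every interval contains the mean of its arm. Moreover, $\sum_{t=K+1}^T\Pr(G_t^c)\le C$.
2. If $CI_t(a)\ge x\ge0$, then $n^q_{t-1}(a)\le N^{as}(t,x)$. If $G_t$ also holds, then $n^q_{t-1}(a)\le N^g_a(t,x)$.

**Theorem 3.** *Run Algorithm 1 with regular intervals. Choose $d_a\in[0,\theta_a]$, and set $M_a=\max_{t\le T}N^g_a(t,\max\{d_a,\epsilon(t)\})$. Then $n^q_T(a)\le1+\max_{t\le T}N^{as}(t,\epsilon(t))$ for every arm on every run, and*

$$\mathrm{Reg}(T)\le\sum_{a\notin\mathcal A_*}\Delta_a\big(M_a+L_\epsilon(T,\Delta_a)\big)+(K+C)\Delta_{\max},\qquad \mathbb E[B^q(T)]\le\sum_{a=1}^KM_a+K+C.$$

The two substitutions of Section 5.1 give MEM's Theorem 3.

### B.1 Proof of Theorem 3

**Lemma 2.** *In every round $K<t\le T$:*

*(i) if $q_t=1$, then $CI_t(a_t)>\epsilon(t)$;*

*(ii) if $q_t=0$ and $G_t$ holds, then $\Delta_{a_t}\le\epsilon(t)$;*

*(iii) if $q_t=1$ and $G_t$ holds, then $CI_t(a_t)\ge\theta_{a_t}$.*

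*Proof.* Drop the index $t$, write the intervals as $[L_a,U_a]$, and put $w=U_c-L_c$. If some interval is the whole line, then so is the challenger's. The round is then queried with $w=\infty$, and there is nothing to prove. So assume all endpoints are finite.

The intervals of $l$ and $u$ have width at most $w$, and $L_u\le L_c\le L_l$. Hence $U_l\le L_l+w$, and for every $a\ne l$,

$$U_a\le U_u\le L_u+w\le U_c\le L_l+w.\tag{5}$$

(i) By (3) and (5), $\epsilon<U_c-L_l\le w$.

(ii) The played arm is $l$, which we may assume is suboptimal. Then $\mu^*\le U_u$, so

$$0<\Delta_l\le U_u-L_l\le U_c-L_l.$$

The first test in (3) therefore holds. Since there is no query, the second test fails, and $\Delta_l\le\epsilon$.

(iii) The played arm is $c$. We compare the means with $U_u$:

- One of the two best arms differs from $l$, so $\mu^*\le U_u+\gamma$.
- Every upper endpoint is at most $L_l+w$, and $L_l<U_u$ by (3), so $\mu^*\le U_u+w$.
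- Both $\mu_l$ and $\mu_u$ are at least $L_u\ge U_u-w$.

Of any two distinct arms, one has gap at least $\gamma$. Therefore

$$\boxed{\ \max\{\Delta_c,\gamma\}\ \le\ \max\{\Delta_l,\Delta_u\}\ \le\ w+(\mu^*-U_u)\ \le\ w+\min\{w,\gamma\}.\ }\tag{6}$$

This gives $w\ge\Delta_c-\gamma$ and $2w\ge\max\{\Delta_c,\gamma\}$, that is, $w\ge\theta_c$. ∎

*Proof of Theorem 3.* After round $K$, the successive queries of arm $a$ occur with $n^q_{t-1}(a)=1,2,3,\dots$. So for any $M\ge0$, at most $M$ of them have $n^q_{t-1}(a)\le M$. By Lemma 2(i) and regularity, all of them have $n^q_{t-1}(a)\le N^{as}(t,\epsilon(t))$. Adding the initial query proves the first claim.

Now consider the rounds $K<t\le T$ in which $G_t$ holds and $a_t=a$.

- The queried ones have $CI_t(a)\ge\max\{d_a,\epsilon(t)\}$ by (i) and (iii), and hence $n^q_{t-1}(a)\le M_a$. There are at most $M_a$ of them.
- The unqueried ones have $\epsilon(t)\ge\Delta_a$ by (ii). There are at most $L_\epsilon(T,\Delta_a)$ of them.

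The rounds not counted for any arm are the initial ones and those in which $G_t$ fails. Their expected number is at most $K+C$. Each contributes at most one query and at most $\Delta_{\max}$ regret. Summing gives both bounds. ∎

**Remark 1.** The counts hold on every run. If $\epsilon(t)$ is chosen adaptively from the past, the same proof applies, with expectations around $M_a$ and $L_\epsilon$.

### B.2 Regularity of Hoeffding Intervals and Proof of Theorem 2

For the intervals of Section 5, $CI_t(a)=\sqrt{6\ln t/n^q_{t-1}(a)}$. The second condition of Definition 2 thus holds with $N^{as}(t,x)=N^g_a(t,x)=6\ln t/x^2$.

Let $G_t$ be the event that all intervals of round $t$ contain their means. Realize the successive queried rewards of each arm as an i.i.d. sequence drawn in advance. By Hoeffding (1963), the average of $n$ i.i.d. variables in $[0,1]$ differs from its mean by more than $s$ with probability at most $2e^{-2ns^2}$. For $s=\sqrt{3\ln t/(2n)}$, this bound is $2t^{-3}$.

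A union bound over the arms and over $1\le n<t$ gives $\Pr(G_t^c)\le2K/t^2$. Since $\sum_{t>K}t^{-2}\le1/K$, the first condition holds with $C=2$. With these choices $M_a=\bar N(T,d_a)$, and Theorem 3 becomes Theorem 2. ∎
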